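# Adaptive Gradient Langevin Dynamics Without a Clock: What the Accumulator Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gradient Langevin dynamics (AGLD) scales the gradient and the injected noise by the powers $-\alpha/2$ and $-\beta/2$ of a matrix of accumulated squared gradients. We ask what this accumulator learns when nothing but gradients is added to it. For $0\le\alpha<2$ and $\beta>\alpha/2$, we show that at a nondegenerate minimum it grows like $k^\nu$, where $\nu=1/(1+\beta-\alpha/2)$. A full-matrix accumulator recovers the Hessian almost surely. A diagonal accumulator, divided by $k^\nu$, has an explicit limit if $\alpha=0$. For every $\alpha>0$ the diagonal accumulator is instead universal: on a suitable strongly convex quadratic, it approximately follows any prescribed differential equation in logarithmic time. In particular, it can oscillate forever.

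## 1 Introduction

**Background and motivation:** Sang and Liu (2018) proposed the iteration
$$x_{k+1}=x_k-\eta D_k^{-\alpha/2}g_k+\sqrt{2\eta}\,D_k^{-\beta/2}e_k,\qquad D_{k+1}=D_k+\mathrm{Diag}\{g_k\star g_k\}+\delta I, \tag{1}$$
where $e_k\sim N(0,\sigma^2I)$ and $\star$ is the entrywise product. They call it AGLD when $g_k=\nabla f(x_k)$. Their motivation is that the accumulator $D_k$ should pick up the curvature of $f$ from past gradients. Which curvature does it pick up?

For $\delta>0$ it picks up none, to leading order: if the gradients tend to zero, then $D_k/k\to\delta I$. The term $\delta I$ acts as a clock, and the analysis of Sang and Liu rests on the linear growth that it forces.

The question has content when $\delta=0$, as in AdaGrad (Duchi et al., 2011). This case is also the limit of (1) as $\delta\downarrow0$ on any fixed horizon. The algorithm is now a closed loop. Noise produces gradients, gradients fill the accumulator, and the accumulator reduces the noise. Coordinate $i$ has its own temperature $\sigma^2[D_k]_{ii}^{\alpha/2-\beta}$. Since these temperatures differ, there is no Gibbs law to relate the gradient covariance to the Hessian.

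**Our approach and contributions:** We derive a matrix differential equation for the accumulator and study its solutions that start from zero. Put
$$p=\alpha/2,\qquad \theta=\beta-\alpha/2,\qquad \nu=1/(1+\theta).$$
For all $0\le\alpha<2$ and $\beta>\alpha/2$ we prove the following.

- The algorithm sets its own cooling schedule. Every eigenvalue of $D_k$ has order $k^\nu$, and the average squared gradient has exact order $k^{-\theta/(1+\theta)}$.
- If the outer products $g_kg_k^\top$ are accumulated, then $D_k/k^\nu$ converges to an invertible function of the Hessian $H$ at the minimum. For $\alpha>0$ the limit is a multiple of $H^\nu$.
- The diagonal accumulator has an almost sure limiting shape on all strongly convex quadratics if and only if $\alpha=0$. For each $\alpha>0$, including the balanced choice $\alpha=\beta=1$ of Sang and Liu, it can imitate any flow.

Section 2 reviews earlier work and Section 3 defines the algorithm. Section 4 states the results and Section 5 concludes. The appendices contain the proofs.

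## 2 Related work

Without any noise, the AdaGrad accumulator stays bounded on smooth convex problems that have a minimizer (Traoré and Pauwels, 2021). With persistent sampling noise it estimates the noise covariance (Godichon-Baggioni et al., 2024), which need not resemble the Hessian (Kunstner et al., 2019). Recent complexity bounds treat diagonal and full AdaGrad together (Gratton and Toint, 2026). Limit theorems for general preconditioned methods assume that the preconditioner converges (Leluc and Portier, 2023).

At a single fixed temperature, the gradient covariance is proportional to the averaged Hessian. Titsias (2023) uses this identity to learn a preconditioner for sampling, which is the closest precedent for Theorem 4.2. Rensmeyer and Niggemann (2024) study the bias of adaptive samplers. Dereich and Kassing (2021) prove convergence of cooled diffusions when the decay of the noise is given in advance.

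Noise can make iterates circulate along a manifold of minimizers (Damian et al., 2021; Li et al., 2022). In our examples the minimizer is unique and the iterates converge, while the preconditioner keeps moving. Theorem 4.5 is in the spirit of Smale's (1976) theorem that competitive systems can have arbitrary dynamics.

Our proofs use the ODE method (Benaïm, 1999) and self-normalized martingales (Abbasi-Yadkori et al., 2011). We know of no earlier analysis of an accumulator driven by noise that it also suppresses.

**Table 1:** Long-run behavior of accumulated squared gradients.

| Setting | Accumulator | Growth | Normalized limit |
|---|---|---|---|
| No noise | diagonal | bounded | depends on the path |
| Sampling noise | full | $k$ | noise covariance |
| Fixed temperature | full | $k$ | averaged Hessian |
| AGLD, $\delta>0$ | diagonal | $k$ | $\delta I$ |
| **This paper**, $\alpha>0$ | full | $k^\nu$ | multiple of $H^\nu$ |
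| **This paper**, $\alpha=0$ | either | $k^\nu$ | unique fixed point |
| **This paper**, $\alpha>0$ | diagonal | $k^\nu$ | none in general |

## 3 The closed-loop AGLD framework

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms and $\preceq$ for the order on symmetric matrices. The map $\mathcal P$ either keeps only the diagonal of a matrix (*diagonal AGLD*) or is the identity (*full AGLD*).

**Algorithm 1** (AGLD with $\delta=0$). Fix $\eta,\sigma>0$, $x_1\in\mathbb R^d$ and $D_1=\mathcal P(D_1)\succeq I$. For $k=1,2,\dots$:

1. Evaluate $g_k=\nabla f(x_k)$ and draw an independent $e_k\sim N(0,\sigma^2I)$.
2. Set $x_{k+1}=x_k-\eta D_k^{-p}g_k+\sqrt{2\eta}\,D_k^{-\beta/2}e_k$.
3. Set $D_{k+1}=D_k+\mathcal P(g_kg_k^\top)$.

Let $H\succ0$ be the Hessian at a minimum. For $Z\succ0$, define the symmetric matrix $S=S(Z)$ by
$$Z^{-p}SH^{-1}+H^{-1}SZ^{-p}-\eta\mathbf 1_{\{p=0\}}S=2\sigma^2Z^{-\beta}. \tag{2}$$
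If $\eta\|H\|<1$, the left side is a positive definite operator in $S$, so the solution is unique. It is the stationary gradient covariance of the linearized algorithm with its accumulator frozen at $Z$. For $p>0$ the steps vanish, and the discretization term is omitted. The limiting equation is
$$\dot Z=\mathcal P(S(Z)). \tag{3}$$

**Definition 1.** A *scaling solution* is a solution $Z=\mathcal P(Z)$ of (3) on $(0,\infty)$ such that $\Lambda^{-1}t^\nu I\preceq Z(t)\preceq\Lambda t^\nu I$ for some $\Lambda$ and all $t$.

## 4 Main theoretical results

### 4.1 Convergence analysis

**Assumption 1 (Objective).** The Hessian of $f$ is Lipschitz and $\mu I\preceq\nabla^2f\preceq MI$, where $\mu>0$. The minimizer is $x^*$, and $H=\nabla^2f(x^*)$.

**Assumption 2 (Parameters).** $0\le\alpha<2$, $\beta>\alpha/2$ and $\eta<1/M$.

**Theorem 4.1.** *Under Assumptions 1 and 2, both versions of Algorithm 1 have the following properties almost surely.*

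1. *There is a finite random $\Lambda$ with $\Lambda^{-1}k^\nu I\preceq D_k\preceq\Lambda k^\nu I$ for all $k$. Hence $\frac1k\sum_{j\le k}\|g_j\|^2$ has exact order $k^{-\nu\theta}$.*
2. *$f(x_k)-f(x^*)=O(k^{-\nu\theta+\varepsilon})$ for every $\varepsilon>0$.*
3. *Every sequence $k_i\to\infty$ has a subsequence along which $t\mapsto k_i^{-\nu}D_{\lceil k_it\rceil}$ converges locally uniformly to a scaling solution.*

For $(\alpha,\beta)=(0,1)$ the rate is $k^{-1/2}$, whereas Sang and Liu state $\tilde O(k^{-1})$ for $\delta>0$. For $(1,1)$ it is $k^{-1/3}$.

**Theorem 4.2.** *Under Assumptions 1 and 2, full AGLD satisfies, almost surely,*
$$\frac{D_k^{1+\theta}}{(1+\theta)\sigma^2k}\ \longrightarrow\ \begin{cases}H,&\alpha>0,\\ H(I-\eta H/2)^{-1},&\alpha=0.\end{cases}$$

**Theorem 4.3.** *Under Assumptions 1 and 2 with $\alpha=0$, diagonal AGLD satisfies $D_k/k^\nu\to\mathrm{Diag}\{z\}$ almost surely. Here $z$ is the unique positive solution of*
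$$z_i=(1+\beta)\sum_jK_{ij}z_j^{-\beta},\qquad K_{ij}=2\eta\sigma^2\sum_{n\ge0}\big([H(I-\eta H)^n]_{ij}\big)^2.$$

We make two remarks. i) In Theorem 4.2 with $\alpha>0$, the preconditioner becomes proportional to $H^{-p\nu}$. The exponent $p\nu$ can be any number in $(0,1)$, and equals $1/3$ when $\alpha=\beta=1$. ii) For $\beta=1$, Theorem 4.3 says that the matrix $2K_{ij}/(z_iz_j)$ is doubly stochastic. The accumulator thus computes a Sinkhorn (1964) scaling.

**Proposition 4.4.** *Let $f$ be possibly non-convex, with $M$-Lipschitz gradient and Lipschitz Hessian. Let $x^*$ be a local minimizer with $H=\nabla^2f(x^*)\succ0$. Under Assumption 2, the conclusions of Theorems 4.1–4.3 hold almost surely on the event $\{x_k\to x^*\}$.*

### 4.2 Universality analysis

The remaining case is diagonal AGLD with $\alpha>0$. Let $V:\mathbb R^m\to\mathbb R^m$ be Lipschitz, with $\|V(\xi)+\xi\|\le R$ for all $\xi$, and let $\varphi_s$ be its flow. Every Lipschitz field on a bounded set extends to such a field. Define
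$$\xi_k=\big(\log([D_k]_{jj}/k^\nu)\big)_{j=1}^m .$$

**Definition 2.** Given $\gamma,L,\varepsilon>0$, index $k$ *tracks* $V$ if
$$\|\xi_l-\varphi_{\gamma\log(l/k)}(\xi_k)\|\le\varepsilon\qquad\text{for all }k\le l\le ke^{L/\gamma}.$$

**Theorem 4.5.** *Fix $0<\alpha<2$, $\beta>\alpha/2$, $\sigma>0$, a field $V$ as above, and $L,\varepsilon>0$. There exist a dimension $d$, a matrix $H\succ0$ and $\gamma>0$ such that diagonal AGLD on $f(x)=\frac12x^\top Hx$ has the following properties, for every initialization and every $\eta<1/\|H\|$.*

1. *Almost surely, all sufficiently large $k$ track $V$.*
2. *For each $\|\xi\|\le R$ and each sufficiently large $n$, with positive probability $\|\xi_n-\xi\|\le\varepsilon$ and all $k\ge n$ track $V$.*

**Corollary 4.6.** *Fix $\alpha,\beta,\sigma$ as in Theorem 4.5 and $C>1$, and put $\varrho_k=[D_k]_{11}/[D_k]_{22}$. Each of the following holds on some strongly convex quadratic, for every initialization and every $\eta<1/\|H\|$.*

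1. *With positive probability, $\liminf\varrho_k<1/C$ and $\limsup\varrho_k>C$.*
2. *The events $\{\liminf\varrho_k>C\}$ and $\{\limsup\varrho_k<1/C\}$ both have positive probability.*

Three remarks explain the scope. i) Because $\beta\ne\alpha/2$, cold coordinates can act almost purely as dampers and hot ones almost purely as noise sources. Because $\alpha>0$, both respond to the gradients they see. The proof connects them into a feedback circuit. ii) The dimension and condition number in the construction are very large, and we make no claim about typical problems. iii) We do not prove that the first event in Corollary 4.6 can have probability one. That would also require avoidance of unstable equilibria.

## 5 Conclusion

Without the term $\delta I$, AGLD cools itself at a rate fixed by its two exponents. The full accumulator recovers the Hessian throughout the range $0\le\alpha<2$, $\beta>\alpha/2$. The diagonal accumulator is guaranteed a limiting shape exactly when $\alpha=0$, that is, when it scales only the noise. The endpoint $\alpha=2$, global convergence on non-convex objectives, and the smallest dimension that allows oscillation remain open.

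## A Preliminaries

Take $x^*=0$ and $f(0)=0$. Let $\mathcal F_k=\sigma(e_1,\dots,e_{k-1})$ and
$$A_k=D_k^{-p},\quad \ell_k=\lambda_{\min}(D_k),\quad \bar x_k=x_k-\eta A_kg_k,\quad \zeta_k=x_{k+1}-\bar x_k.$$
We often use $\nu\theta=1-\nu$ and $1-\nu\beta=\nu(1-p)>0$. Since $A_k\preceq I$ and $\eta M<1$,
$$f(\bar x_k)\le f(x_k)-\tfrac\eta2g_k^\top A_kg_k,\qquad f(x_{k+1})\le f(\bar x_k)+\nabla f(\bar x_k)^\top\zeta_k+\tfrac M2\|\zeta_k\|^2. \tag{4}$$

**Fact A.1 (Martingale strong law).** A square-integrable martingale $X_k$ with predictable variation $\langle X\rangle_k$ satisfies $\sup_k|X_k|/(1+\langle X\rangle_k)^{3/4}<\infty$ almost surely.

**Fact A.2** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\phi_j$ be predictable vectors and $\omega_j$ conditionally $r$-sub-Gaussian martingale differences. Put $T_t=I+\sum_{j<t}\phi_j\phi_j^\top$. With probability at least $1-\varepsilon$, for all $t$,
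$$\Big\|T_t^{-1/2}\sum_{j<t}\omega_j\phi_j\Big\|^2\le2r^2\log\big(\sqrt{\det T_t}/\varepsilon\big).$$

**Lemma A.3.** *Let $p>0$, $z=\lambda_{\min}(Z)$ and $\tau=\sigma^2z^{-\theta}$. Then $0\preceq S(Z)\preceq\tau H$. Every unit vector $v$ with $Zv=zv$ satisfies $v^\top S(Z)v\ge\tau\lambda_{\min}(H)$.*

*Proof.* Put $A=Z^{-p}$. The solution of $AXH^{-1}+H^{-1}XA=Y$ is $\int_0^\infty e^{-tHA}HYHe^{-tAH}dt$, which is order preserving in $Y$. The choice $Y=2\tau A$ gives $X=\tau H$, and $0\preceq\sigma^2Z^{-\beta}\preceq\tau A$. This proves the first claim.

Testing (2) on $v$ gives $v^\top SH^{-1}v=\tau$. By Cauchy–Schwarz,
$$\tau^2\le(v^\top Sv)(v^\top H^{-1}SH^{-1}v)\le(v^\top Sv)\,\tau/\lambda_{\min}(H).\qquad\square$$

**Lemma A.4 (Comparison).** *Let $w$ be locally Lipschitz, and either bounded on $\mathbb R$ or defined on $[0,\infty)$ with $w(0)\le C$. If $w'\le C-w$ almost everywhere on $\{w>C\}$, then $w\le C$.*

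*Proof.* The function $e^s(w(s)-C)_+$ is nonincreasing and tends to zero at the left end of its domain. $\square$

Put $\chi(w)=w-w^{-\theta}$, so that $\chi'\ge1$. Consider two bounded positive solutions of equations $w'=h(s)-\chi(w)$. If their forcing terms, and their initial values if any, differ by at most $\varepsilon$, then Lemma A.4 shows that they stay within $\varepsilon$ of each other. We also call this comparison.

## B Proof for Theorem 4.1

**Step 1: Energy balance.** In Steps 1 and 2, constants may be random but do not depend on any index. Put
$$Q_k=1+\sum_{j<k}\ell_j^{-\beta},\qquad W_k=\sum_{j<k}g_j^\top A_jg_j.$$
We have
$$\|D_j^{-\beta/2}\nabla f(\bar x_j)\|\le\|A_j^{1/2}g_j\|+M\eta\|A_jg_j\|\le2\|A_j^{1/2}g_j\|.$$
Fact A.1 therefore gives $|\sum_{j<k}\nabla f(\bar x_j)^\top\zeta_j|\le C(1+W_k)^{3/4}$. It also gives $\sum_{j<k}\|\zeta_j\|^2\le CQ_k$. Summing (4) yields $W_k\le CQ_k$. Concavity of $X\mapsto\mathrm{Tr}X^{1-p}$ then gives
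$$\mathrm{Tr}D_k^{1-p}\le\mathrm{Tr}D_1^{1-p}+(1-p)W_k\le CQ_k. \tag{5}$$

**Step 2: Every direction cools.** We show that $Q_k\le C\ell_k^{1-p}$. Let $\bar g_j=\mathbb E[g_{j+1}\mid\mathcal F_j]$ and $m_j=g_{j+1}-\bar g_j$, and let $\Gamma_j$ be the conditional covariance of $m_j$. Since the Hessian is Lipschitz, $\|\bar g_j-g_j\|\le\|A_jg_j\|+C\ell_j^{-\beta}$. Hence
$$\|\bar g_j-g_j\|^2\le C\ell_j^{-p}\big(g_j^\top A_jg_j+\ell_j^{-\beta}\big). \tag{6}$$
By Gaussian concentration, each coordinate of $m_j$ is conditionally $\sqrt{2\eta}\,\sigma M\ell_j^{-\beta/2}$-sub-Gaussian. Projecting $m_j$ on linear functions of $e_j$ and integrating by parts gives
$$\Gamma_j\succeq2\eta\sigma^2\bar H_jD_j^{-\beta}\bar H_j,\qquad \bar H_j=\mathbb E[\nabla^2f(x_{j+1})\mid\mathcal F_j].$$

Fix $k$ and a power of two $K\in[1,\ell_k]$. The set $J_K=\{j<k:K\le\ell_j<2K\}$, if nonempty, is an interval $\{a,\dots,a+n\}$. If $n<2K^{1+\theta}$, it contributes at most $3K^{1-p}$ to $Q_k$. Suppose that $n\ge2K^{1+\theta}$.

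Choose a unit vector $u$ with $u^\top D_{a+n}u<2K$, taking a coordinate vector in the diagonal case. Put $y_j=u^\top g_j$ and $\bar y_j=u^\top\bar g_j$. Then $\sum_{j<a+n}y_j^2\le2K$, so some integer $t\in[a+n/2,a+n-1]$ has $y_t^2\le3$.

For $j\in J_K$, the vector $w=\bar H_ju$ has $\mu\le\|w\|\le M$. By Cauchy–Schwarz, $w^\top D_j^{-1}w\ge\mu^2/(2K)$. If $\beta\le1$, use $D_j^{-\beta}\succeq K^{1-\beta}D_j^{-1}$, and if $\beta>1$, use Jensen's inequality. In both cases $u^\top\Gamma_ju\ge cK^{-\beta}$.

Fact A.1, applied to the entries of $\sum(m_jm_j^\top-\Gamma_j)$, gives a bound that is uniform in $u$:
$$\sum_{j=a}^{t-1}(u^\top m_j)^2\ge cnK^{-\beta}-CQ_k^{3/4}. \tag{7}$$
On the other hand, expand $y_{j+1}^2=(\bar y_j+u^\top m_j)^2$ and use $\bar y_j^2\ge y_j^2+2y_j(\bar y_j-y_j)$. Summing over the same indices gives
$$\sum(u^\top m_j)^2\le y_t^2+2\Big|\sum y_j(\bar y_j-y_j)\Big|+2\Big|\sum\bar y_j\,u^\top m_j\Big|. \tag{8}$$
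By (6) and Cauchy–Schwarz, the middle term is at most $C(K^{1-p}Q_k)^{1/2}$.

For the last term, apply Fact A.2 to $\bar g_j$ and each coordinate of $m_j$, both multiplied by $\mathbf 1\{K\le\ell_j<2K\}$. Use failure probability $\varepsilon/K$, take a union over $K$, and let $\varepsilon\downarrow0$. By (5) and (6), both $\log K$ and $\log\det T_t$ are at most $C\log(2Q_k)$. Also $u^\top T_tu\le C(K+Q_k)$. So the last term is at most
$$C\big((K+Q_k)K^{-\beta}\log(2Q_k)\big)^{1/2}\le C(K^{1-p}Q_k)^{1/2}+CQ_k^{3/4}.$$

Combine (7) and (8), and sum over the at most $C\log(2Q_k)$ values of $K$:
$$Q_k\le C\ell_k^{1-p}+C(\ell_k^{1-p}Q_k)^{1/2}+CQ_k^{3/4}\log(2Q_k).$$
Thus $Q_k\le C\ell_k^{1-p}$. Since $Q_k\ge k\ell_k^{-\beta}$, we get $\ell_k\ge ck^\nu$. It follows that $Q_k\le Ck^{\nu(1-p)}$, and (5) gives $\|D_k\|\le Ck^\nu$. This proves part 1.

**Step 3: Stopped estimates.** Define
$$\mathcal E_{n,k}=\sum_{j=n}^{k-1}\big(A_jg_jg_j^\top H^{-1}+H^{-1}g_jg_j^\top A_j-\eta A_jg_jg_j^\top A_j-2\sigma^2D_j^{-\beta}\big).$$

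**Lemma B.1.** *Start at time $n$ from a state with $f(x_n)\le\Lambda n^{-\nu\theta}$. Let $N\le\infty$ be the first $k\ge n$ at which*
$$\Lambda^{-1}k^\nu I\preceq D_k\preceq\Lambda k^\nu I \tag{9}$$
*fails. For integers $q\ge1$ and $k\ge n$,*
$$\mathbb E[f(x_k)^q;\,k\le N]\le C_qk^{-q\nu\theta},\qquad \mathbb E\sup_{k\le l\le N}\frac{\|\mathcal E_{n,l}\|}{l^{\nu(1-p)}}\le Ck^{-c}.$$
*The positive constants do not depend on $n$ or on the starting state.*

*Proof.* Put $h=k^{-\nu p}$ and $\tau=k^{-\nu\theta}$. On $\{k<N\}$, strong convexity and (4) give $\bar f:=f(\bar x_k)\le(1-ch)f(x_k)$. The covariance of $\zeta_k$ is $O(h\tau)$, and $\|\nabla f(\bar x_k)\|^2\le2M\bar f$.

Raise the second inequality in (4) to the power $q$. Terms odd in $\zeta_k$ have mean zero. With Young's inequality this gives
$$\mathbb E[f(x_{k+1})^q\mid\mathcal F_k]\le\bar f^q+C\sum_{i=1}^q(h\tau)^i\bar f^{q-i}\le(1-c'h)f(x_k)^q+Ch\tau^q.$$
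Since $kh\to\infty$, induction proves the first bound.

Next, expand $x_{j+1}x_{j+1}^\top-x_jx_j^\top$ and use $x_j=H^{-1}g_j+O(\|x_j\|^2)$. For $l\le N$,
$$\eta\,\mathcal E_{n,l}=x_nx_n^\top-x_lx_l^\top+X_l+O\Big(\sum_{j=n}^{l-1}j^{-\nu p}\|x_j\|^3\Big),$$
where $X$ is the martingale with increments $\bar x_j\zeta_j^\top+\zeta_j\bar x_j^\top+\zeta_j\zeta_j^\top-2\eta\sigma^2D_j^{-\beta}$.

Take the expected maximum over $l\le k\wedge N$. The boundary terms contribute $O(1)$, by the first bound with large $q$. Doob's inequality bounds the martingale by $Ck^{\nu(1-p)/2}$. The last term is at most $C\sum_{j<k}j^{-\nu\beta-\nu\theta/2}$. The total is $O(k^{\nu(1-p)-c})$, and summing over dyadic blocks finishes the proof. $\square$

Take $n=1$ and let $\Lambda$ range over the large integers. By part 1, almost surely $N=\infty$ for some $\Lambda$. Lemma B.1 and Borel–Cantelli prove part 2. They also give $\mathcal E_{1,k}=o(k^{\nu(1-p)})$.

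**Step 4: Passage to the limit.** The next lemma is deterministic.

**Lemma B.2.** *For each $i$, consider a path of the algorithm and indices $n_i\le k_i\le N_i\le\infty$, with $n_i<N_i$ and $n_i\to\infty$. Suppose that (9) holds on $[n_i,N_i)$ with a fixed $\Lambda$. Suppose also that $\|\mathcal E_{n_i,k}\|\le\varepsilon_ik^{\nu(1-p)}$ on $[n_i,N_i]$, where $\varepsilon_i\to0$. Put $Z_i(t)=k_i^{-\nu}D_{\lceil k_it\rceil}$, with the index truncated to $[n_i,N_i]$.*

*Then, along a subsequence, $n_i/k_i\to t_-$, $N_i/k_i\to t_+\le\infty$, and $Z_i$ converges locally uniformly on $(0,\infty)$ to a continuous function that solves (3) on $(t_-,t_+)$.*

*Proof.* Multiply $\mathcal E_{k,l}$ by $H$ and take the trace. Since $2g^\top Ag-\eta g^\top AHAg\ge g^\top Ag$ for $0\preceq A\preceq I$, we obtain
$$\sum_{j=k}^{l-1}\|g_j\|^2\le C(l-k)k^{\nu-1}+C\varepsilon_ik^\nu\qquad(n_i\le k\le l\le2k\wedge N_i).$$
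By Arzelà–Ascoli, the rescaled partial sums of $g_jg_j^\top$, centered at $k_i$, converge along a subsequence to a locally Lipschitz function $G$. We may also assume that $Z_i\to Z=Z(1)+\mathcal P(G)$.

Divide the increments of $\mathcal E$ by $k_i^{\nu(1-p)}$. They are Stieltjes sums whose integrands and monotone integrators converge uniformly. The term containing $\eta$ carries an extra factor $k_i^{-\nu p}$. In the limit, $\dot G$ satisfies (2) almost everywhere on $(t_-,t_+)$. Hence $\dot G=S(Z)$. $\square$

Taking $n_i=\lceil\sqrt{k_i}\rceil$ and $N_i=\infty$ proves part 3. $\square$

## C Proofs for Theorems 4.2 and 4.3 and Proposition 4.4

By Theorem 4.1, scaling solutions exist. It suffices to prove that there is only one, and to identify it.

**Full accumulator, $\alpha>0$.** Let $u$ be a unit eigenvector of $H$ for its smallest eigenvalue $h$. Put $z(t)=\lambda_{\min}(Z(t))$ and $\tau=\sigma^2z^{-\theta}$. The function $z$ is locally Lipschitz. Wherever it is differentiable, $\dot z=v^\top Sv$ for any corresponding unit eigenvector $v$. Lemma A.3 gives
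$$\tfrac d{dt}\,u^\top Zu\le\tau h\le\dot z .$$
So $u^\top Zu-z$ is nonnegative, nonincreasing, and tends to zero as $t\downarrow0$. It therefore vanishes identically.

Thus $u$ is an eigenvector of every $Z(t)$, and $\dot z=\sigma^2hz^{-\theta}$. This gives $z^{1+\theta}=(1+\theta)\sigma^2ht$. Equation (2) now splits along $u$ and $u^\perp$. Induction on the dimension yields $Z(t)^{1+\theta}=(1+\theta)\sigma^2tH$.

**Either accumulator, $\alpha=0$.** Equation (3) reads $\dot Z=\mathcal K(Z^{-\beta})$, where
$$\mathcal K(Y)=2\eta\sigma^2\,\mathcal P\sum_{n\ge0}H(I-\eta H)^nY(I-\eta H)^nH.$$
On the range of $\mathcal P$, this operator is self-adjoint and positive definite for the trace inner product. For two scaling solutions,
$$\tfrac d{dt}\big\langle Z-\tilde Z,\mathcal K^{-1}(Z-\tilde Z)\big\rangle=2\,\mathrm{Tr}\big[(Z-\tilde Z)(Z^{-\beta}-\tilde Z^{-\beta})\big]\le0.$$
Indeed, in terms of eigenpairs the trace is $\sum_{i,j}(z_i-\tilde z_j)(z_i^{-\beta}-\tilde z_j^{-\beta})(v_i^\top\tilde v_j)^2$. Both solutions vanish at $t=0$, so they coincide.

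Since $c^{-\nu}Z(ct)$ is again a scaling solution, $Z(t)=t^\nu Z_*$ with $\nu Z_*=\mathcal K(Z_*^{-\beta})$. Conversely, each positive definite solution of this equation gives a scaling solution, so $Z_*$ is unique. In the diagonal case this is Theorem 4.3. In the full case, substitution verifies that $Z_*^{1+\beta}=(1+\beta)\sigma^2H(I-\eta H/2)^{-1}$. $\square$

**Localization.** Let $f_2$ be the quadratic Taylor polynomial of $f$ at $x^*$. Let $\psi$ be smooth, compactly supported and equal to one near zero. The function
$$\tilde f=f_2+\psi\big((x-x^*)/r\big)(f-f_2)$$
has Lipschitz Hessian $H+O(r)$. For small $r$ it satisfies Assumptions 1 and 2, with a slightly larger $M$.

For each $n$, run the algorithm on $\tilde f$ from $(x_n,D_n)$ with the same noise. The theorems hold almost surely for all these runs. On $\{x_k\to x^*\}$, one of them coincides with the original run from time $n$ onward. $\square$

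## D Proofs for Theorem 4.5 and Corollary 4.6

Here $p>0$ and the accumulator is diagonal. The matrix $S$ is proportional to $\sigma^2$ and homogeneous of degree one in $H$. We construct a matrix $H$ and use $\nu H/\sigma^2$ as the Hessian of the objective. The substitution $Z(t)=t^\nu U(\nu\log t)$ then turns (3) into
$$U_{ii}'=S_{ii}(U)-U_{ii}, \tag{10}$$
where $S$ is computed from $H$ with $\sigma=1$. Multiplying $H$ by $c$ multiplies the solutions by $c^\nu$.

We will designate some initial matrices as *prepared*. Call a solution of (10) *settled* if it comes from a scaling solution, or if it is defined on $[0,\infty)$ and starts at a prepared matrix.

For $z=\min_iU_{ii}$, Lemma A.3 gives
$$z'\ge\lambda_{\min}(H)z^{-\theta}-z,\qquad U_{ii}'\le H_{ii}z^{-\theta}-U_{ii}. \tag{11}$$
Solutions therefore exist for all later times. By comparison, the entries of settled solutions lie in a compact subinterval of $(0,\infty)$. This interval depends only on a lower bound for $\lambda_{\min}(H)$, an upper bound for $\max_iH_{ii}$, and the range of the prepared entries.

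**Step 1: Quadratics realize networks.** A *network* is a finite list of elements $e$. Each has a vector $q_e$, a damping weight $a_e>0$ and a heating weight $c_e>0$. The vectors span a fixed Euclidean space. For positive $w=(w_e)$, define
$$\mathcal A=\sum_ea_ew_e^{-p}q_eq_e^\top,\qquad \mathcal C=\sum_ec_ew_e^{-\beta}q_eq_e^\top,\qquad \mathcal A\Sigma+\Sigma\mathcal A=2\mathcal C. \tag{12}$$

Put $s_e=(a_e/c_e)^{1/\theta}$ and let $n$ be large. Give element $e$ a group of $\lceil na_es_e^{p-1}\rceil$ coordinates. For a coordinate $i$ in this group, set
$$b_i=\sqrt{s_e}\,q_e,\qquad \mu_i=s_e^{1+\theta},\qquad w_i=U_{ii}/s_e.$$
Let $B$ have columns $b_i$, and take $H=\mathrm{Diag}\{\mu_i\}+B^\top B$. In prepared matrices, $w_i$ will be constant on each group and will lie in a fixed interval $[1,R']$.

Let $w_e$ be one representative from each group. We claim that every settled solution satisfies
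$$w_e'=q_e^\top\Sigma(w)q_e-\chi(w_e)+O(n^{-1/2}). \tag{13}$$

The bounds from (11) do not depend on $n$. Freeze $U$, and let $x$ be the stationary solution of
$$dx=-U^{-p}Hx\,dt+\sqrt2\,U^{-\beta/2}dW,$$
where $W$ is a standard Brownian motion. Put $y=Bx$ and $g=Hx$. Then $\mathrm{Cov}(g)=S(U)$ and $g_i=\mu_ix_i+b_i^\top y$.

Lemma A.3 gives $\mathrm{Cov}(x)\preceq CH^{-1}$. So $\|\mathrm{Cov}(x)\|$, $\|\mathrm{Cov}(y)\|$ and $\mathbb Eg_i^2$ are $O(1)$. The drift of $y$ is $-BU^{-p}B^\top y-\rho$, where $\rho=BU^{-p}\mathrm{Diag}\{\mu_i\}x$. We have $\mathbb E\|\rho\|^2=O(n)$ and $BU^{-p}B^\top\succeq cnI$.

Stationarity of $x_i^2$, $x_iy$ and $yy^\top$ gives, respectively,
$$\mathbb E[x_ig_i]=U_{ii}^{-\theta},\qquad BU^{-p}B^\top\mathbb E[x_iy]=O(\sqrt n),$$
$$BU^{-p}B^\top\mathrm{Cov}(y)+\mathrm{Cov}(y)BU^{-p}B^\top=2BU^{-\beta}B^\top+O(\sqrt n).$$
The first two relations show that $S_{ii}=\mu_iU_{ii}^{-\theta}+b_i^\top\mathrm{Cov}(y)b_i+O(n^{-1/2})$. Equivalently,
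$$w_i'=q_e^\top\mathrm{Cov}(y)q_e-\chi(w_i)+O(n^{-1/2}).$$
By comparison, the $w_i$ within a group agree up to $O(n^{-1/2})$. Dividing the third relation by $n$ now gives $\mathrm{Cov}(y)=\Sigma(w)+O(n^{-1/2})$. This proves (13).

**Step 2: Networks realize arbitrary feedback.**

**Lemma D.1.** *Let $\Phi:[\frac12,3]^m\to[0,\infty)^m$ be continuous, $R'\ge2$ and $\varepsilon_0>0$. There are $H\succ0$, a compact family of prepared matrices, and positive multiples $u_1,\dots,u_m,v_1,\dots,v_m$ of distinct diagonal entries of $U$, with the following properties. All $v_j$ have the same multiplier. Every $(u,v)\in[1,2]^m\times[1,R']^m$ occurs at a prepared matrix. Along every settled solution, $u\in[\frac12,3]^m$ and*
$$|u_j'-v_j^{-\beta}+\chi(u_j)|\le\varepsilon_0,\qquad |v_j'-\Phi_j(u)+\chi(v_j)|\le\varepsilon_0. \tag{14}$$

*Proof. (a) Approximation of $\Phi$.* It suffices to treat functions of the form
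$$\Phi_j(u)=2\int_0^\infty\Big(\sum_{i=1}^{m'}[o_j]_i\,e^{-r_i(u)t}\Big)^2dt,\qquad r_i(u)=r_{i0}+\sum_{l=1}^mr_{il}u_l^{-p}, \tag{15}$$
with $o_j\in\mathbb R^{m'}$, $r_{i0}\ge1$ and $r_{il}\ge0$.

To see this, put $z_0=1$ and $z_l=u_l^{-p}$. Since $p>0$, Weierstrass' theorem approximates $\sqrt{\Phi_j}$ uniformly by a polynomial $P(z_0,\dots,z_m)$. We may take $P$ homogeneous, of some degree $J$. The function
$$e^{-t}P\Big(\frac{1-e^{-htz_0}}h,\dots,\frac{1-e^{-htz_m}}h\Big)$$
is a linear combination of exponentials of the type in (15). As $h\downarrow0$, it converges to $t^Je^{-t}P(z)$ in $L^2(dt)$, uniformly in $u$. Normalize it, and collect the exponentials needed for all $j$.

*(b) The network.* Work in $\mathbb R^m\oplus\mathbb R^{m'}$. Write $\mathbf e_j$ and $\mathbf e_i$ for the basis vectors of the two summands, and $\mathbf 1$ for the all-ones vector in the second. For small $\kappa>0$, use the following elements. Add $\kappa^{10}$ to every listed weight, so that all weights are positive.

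| Type | Index | $q_e$ | $a_e$ | $c_e$ | Prepared value |
|---|---|---|---|---|---|
| 1 | $j$ | $(\kappa\mathbf e_j,\,0)$ | $\kappa^{-2}$ | $0$ | $1$ |
| 2 | $i$ | $(0,\,\kappa^4\mathbf e_i)$ | $\kappa r_{i0}$ | $0$ | $1$ |
| 3 | none | $(0,\,\kappa^4\mathbf 1)$ | $0$ | $\kappa^{-5}$ | $1$ |
| 4 | $(i,j)$ | $(\mathbf e_j,\,\kappa^4\mathbf e_i)$ | $\kappa r_{ij}$ | $0$ | $u_j$ |
| 5 | $j$ | $(\kappa\mathbf e_j,\,\kappa^3o_j)$ | $0$ | $\kappa^{-2}$ | $v_j$ |

Along a solution, $u_j$ denotes the variable of the type 4 element $(1,j)$, and $v_j$ that of the type 5 element $j$. Choose $n$ so that the error in (13) is at most $\kappa$. The constants below do not depend on $\kappa$. Subscripts $11$, $12$ and $22$ denote matrix blocks.

*(c) Uniform bounds.* Since $w_e'\ge-\chi(w_e)-\kappa$, comparison gives $w_e\ge1-\kappa$. Let $\bar w<\infty$ be the supremum of all $w_e$ along the solution. The table gives
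$$\mathcal A\succeq\bar w^{-p}\,\mathrm{Diag}\{I,\kappa^9I\},\qquad \mathrm{Tr}\,\mathcal C_{11}=O(1),\qquad \mathrm{Tr}\,\mathcal C_{22}=O(\kappa^3).$$
Equation (12) implies $\mathrm{Tr}(\mathcal A\Sigma)=\mathrm{Tr}\,\mathcal C$ and $\mathrm{Tr}\,\Sigma=\mathrm{Tr}(\mathcal A^{-1}\mathcal C)$. Hence $\mathrm{Tr}\,\Sigma_{11}\le C\bar w^p$ and $\mathrm{Tr}\,\Sigma_{22}\le C\kappa^{-6}\bar w^p$.

Each $q_e$ has components of size $O(1)$ and $O(\kappa^3)$, so $q_e^\top\Sigma q_e\le C\bar w^p$. Comparison gives $\bar w\le C+C\bar w^p$. Since $p<1$, we conclude that $\bar w=O(1)$. In particular,
$$\Sigma_{11}=O(1),\qquad\Sigma_{22}=O(\kappa^{-6}),\qquad\Sigma_{12}=O(\kappa^{-3}).$$

*(d) Solving for $\Sigma$.* Elements of types 1–3 have $q_e^\top\Sigma q_e=O(\kappa^2)$, so their variables equal $1+O(\kappa)$. Consequently,
$$\mathcal A_{11}=I+O(\kappa),\qquad\mathcal A_{12}=O(\kappa^5),\qquad\mathcal A_{22}=O(\kappa^9),$$
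$$\mathcal C_{11}=\mathrm{Diag}\{v_j^{-\beta}\}+O(\kappa),\qquad\mathcal C_{12}=O(\kappa^2),\qquad\mathcal C_{22}=\kappa^3\mathbf 1\mathbf 1^\top+O(\kappa^4).$$
The $12$ block of (12) improves the bound on $\Sigma_{12}$ to $O(\kappa^{-1})$. The terms containing $\Sigma_{12}$ in the two diagonal blocks are then $O(\kappa^4)$.

The $11$ block gives $\Sigma_{11}=\mathrm{Diag}\{v_j^{-\beta}\}+O(\kappa)$. Every type 4 element $(i,j)$ therefore satisfies
$$w'=v_j^{-\beta}-\chi(w)+O(\kappa).$$
By comparison, its variable is $u_j+O(\kappa)$, and $u_j\le3$ for small $\kappa$.

It follows that $\mathcal A_{22}=\kappa^9(\mathrm{Diag}\{r_i(u)\}+O(\kappa))$. The $22$ block now gives
$$\kappa^6[\Sigma_{22}]_{ii'}=\frac2{r_i(u)+r_{i'}(u)}+O(\kappa).$$
By (15), the type 5 element $j$ has $q_e^\top\Sigma q_e=\Phi_j(u)+O(\kappa)$. Taking $\kappa$ small proves (14). $\square$

**Step 3: Feedback realizes the flow.** Let $w_*\in(1,2)$ solve $\chi(w_*)=w_*^{-\beta}$. Put $b=\chi'(w_*)$ and $\hat b=\beta w_*^{-\beta-1}$. For small $\lambda>0$ and $j\le m$, define
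$$y_j=\frac{u_j-w_*}{\lambda^2},\qquad \tilde y_j=\frac{\hat b\,(w_*-v_j)}{b\lambda^2}.$$
Let $\Psi(y)$ be the projection of $y+2\lambda V(y)$ on the ball of radius $R+1$. Apply Lemma D.1 in dimension $2m$, with $R'=e^{2R+1}$, $\varepsilon_0=\lambda^4$ and
$$\Phi_j(u)=\chi(w_*)-b^2\lambda^2\Psi_j(y)/\hat b,\qquad \Phi_{m+j}(u)=\chi\big(e^{\Psi_j(y)+R+1}\big).$$
Retain only the prepared matrices $U^\xi$, for $\|\xi\|\le R$, at which $y=\tilde y=\xi$, $u_{m+j}=1$ and $v_{m+j}=e^{\xi_j+R+1}$. Constants in this step do not depend on $\lambda$.

Comparison with $w_*$ gives first $v_j-w_*=O(\lambda^2)$ and then $u_j-w_*=O(\lambda^2)$, for $j\le m$. Taylor expansion of (14) yields
$$y'=b(\tilde y-y)+O(\lambda^2),\qquad \tilde y'=b(\Psi(y)-\tilde y)+O(\lambda^2).$$
The assumption on $V$ implies $\|y+2\lambda V(y)\|\le(1-2\lambda)\|y\|+2\lambda R$. With $Y=\sup\|y\|$, comparison for $\|\tilde y\|$ and $\|y\|$ gives
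$$Y\le\max\{R,\ (1-2\lambda)Y+2\lambda R\}+O(\lambda^2).$$
So $Y\le R+O(\lambda)$, and the projection in $\Psi$ is never active.

Now $(y-\tilde y)'=-2b(y-\tilde y)+O(\lambda)$, so $y-\tilde y=O(\lambda)$. The midpoint $\bar y=(y+\tilde y)/2$ therefore satisfies
$$\bar y'=b\lambda V(\bar y)+O(\lambda^2). \tag{16}$$
The function $e^{\bar y_j+R+1}$ solves the equation for $v_{m+j}$ up to an error $O(\lambda)$. By comparison, $\log v_{m+j}=\bar y_j+R+1+O(\lambda)$.

Relabel the coordinates and rescale $H$, together with the prepared matrices, so that $U_{jj}=e^{-R-1}v_{m+j}$ for $j\le m$. Put $\xi(s)=(\log U_{jj}(s))_{j\le m}$. For small $\lambda$, (16) and Gronwall's inequality show that every settled solution satisfies, at all times $s$,
$$\big\|\xi\big(s+r/(b\lambda)\big)-\varphi_r(\xi(s))\big\|\le\varepsilon/2\qquad(0\le r\le L). \tag{17}$$
Fix such a $\lambda$ and the resulting $H$, and set $\gamma=b\lambda\nu$.

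**Step 4: Return to the algorithm.** Suppose that infinitely many indices fail to track $V$. Theorem 4.1(3), applied to these indices, produces a scaling solution that violates (17). This proves part 1.

For part 2, fix $\xi$. Choose $\Lambda>1$ so that the entries of all settled solutions lie strictly between $\Lambda^{-1}$ and $\Lambda$.

The vector $(g_2,\dots,g_n)$ has an everywhere positive density. Take $g_2$ near the entrywise square root of the diagonal of $n^\nu U^\xi$, and $g_3,\dots,g_n$ near zero. This shows that, with positive probability,
$$\|D_n-n^\nu U^\xi\|\le\|D_2\|+1,\qquad f(x_n)\le n^{-\nu\theta}.$$
Given such a state, Lemma B.1 and Markov's inequality show that, with probability at least $1/2$,
$$\|\mathcal E_{n,k}\|\le2Cn^{-c}k^{\nu(1-p)}\qquad(n\le k\le N).$$
Call a path satisfying both displays *good for $n$*.

For large $n$, every good path has $N=\infty$. Otherwise, apply Lemma B.2 to a sequence of counterexamples with $k_i=N_i$. If $t_->0$, the limit starts from $t_-^\nu U^\xi$. If $t_-=0$, it extends to a scaling solution by (11). In either case $Z(1)$ is a value of a settled solution. But $Z(1)$ has an entry outside $(\Lambda^{-1},\Lambda)$, a contradiction.

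For large $n$, every $k\ge n$ tracks $V$ on every good path. Otherwise, the same argument at non-tracking indices $k_i$ produces a settled solution that violates (17). Finally, $\xi_n\to\xi$ uniformly over good paths. This proves part 2. $\square$

**Proof for Corollary 4.6.** Take $m=2$, $r=10+\log C$, $L=8$ and $\varepsilon=1/4$.

For part 1, prescribe
$$V(\xi)=(r-\|\xi\|)\,\xi/\|\xi\|+(-\xi_2,\xi_1)\qquad\text{for }\big|\|\xi\|-r\big|\le1,$$
and extend $V$ with $R\ge r$. This flow rotates at unit speed and contracts the distance to the circle $\|\xi\|=r$ at unit rate. Apply Theorem 4.5(2) at a point of the circle, and choose $n=k_0<k_1<\cdots$ with $7\le\gamma\log(k_{i+1}/k_i)\le8$.

By induction, each $\xi_{k_i}$ lies within $1/2$ of the circle. Between $k_i$ and $k_{i+1}$, the sequence follows a full turn to within $1/4$. Hence $\log\varrho_k=[\xi_k]_1-[\xi_k]_2$ is above $r$ infinitely often and below $-r$ infinitely often.

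For part 2, prescribe $V(\xi)=\pm(r,0)-\xi$ within distance one of $\pm(r,0)$. The same induction shows that, for each of these two points, $\xi_k$ eventually stays within distance one of it with positive probability. $\square$
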